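\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dvg}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mul}{\mathrm{mul}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\en}[1]{\Vert #1\Vert_{\mA}}
\newcommand{\eg}[2]{\Vert #1\Vert_{\mA,#2}}

\title[Sharp asymptotics of the first-reduce $V$-cycle]
{Sharp asymptotics of the first-reduce $V$-cycle\\ in $H(\dvg)$ and planar $H(\curl)$}
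\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The first-reduce algebraic multilevel method for $(\alpha u,v)+(\beta\dvg u,\dvg v)$ is
analyzed without polynomial stabilization. The setting is that of lowest order
Raviart--Thomas--N\'ed\'elec elements on uniformly refined cubes in $\R^d$, $d\ge2$, with
positive coefficients that are constant on each coarsest cube, and with exact pivot solves.
Let $m$ be the largest number of levels, over these cubes, that resolve the length
$\sqrt{\beta/\alpha}$. The condition number of the multiplicative $V$-cycle is shown to be
$(c+o(1))m^2$, where $c\approx0.0280$ is explicit and is the same in every dimension.
For the additive $V$-cycle the largest eigenvalue is bounded, and the smallest is asymptotic to
$\pi^3/(4m^2\ln2)$. The estimates are uniform in the coefficients and their jumps.
In both forms a quadratic polynomial on every $k$th level gives a condition number $O(k^2)$,
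for any $k$ and any number of levels.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let the bilinear form
\begin{equation}\label{eq:form}
\mA(u,v)=(\alpha u,v)+(\beta\dvg u,\dvg v),\qquad \alpha,\beta>0,
\end{equation}
be discretized by lowest order Raviart--Thomas--N\'ed\'elec elements on a mesh that results from
$L$ uniform refinements of a mesh of cubes in $\R^d$, $d\ge2$. For $d=2$, a rotation of the
fields turns this into the $H(\curl)$ problem with N\'ed\'elec elements, so all statements below
apply to that problem as well.

Uniformly convergent multigrid and auxiliary space methods for \eqref{eq:form} are available,
see \cite{Hiptmair,AFW,HX,BO}. The algebraic multilevel iteration (AMLI) of Axelsson and
Vassilevski \cite{AV} works instead with a hierarchical basis, and it controls the accumulation
of errors over the levels by a matrix polynomial. The \emph{first-reduce} splitting of
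\cite{BMN} was applied to \eqref{eq:form} by Kraus and Tomar \cite{KT} and by Tomar
\cite{Tomar}. The latter paper computes the local constant $\gamma$ of the strengthened
Cauchy--Bunyakowski--Schwarz (CBS) inequality on every level. It finds $\gamma^2<3/8$ for $d=2$
and $\gamma^2<1/2$ for $d=3$, so that the multiplicative $W$-cycle has optimal order.

Without the polynomial the method is a $V$-cycle. Multiplying the two-level estimates then gives
condition number bounds $(8/5)^L$ and $2^L$. Yet the $V$-cycle iteration counts in \cite{Tomar}
grow only about linearly in $L$, in three dimensions as in two. This leads to the question
studied here: \emph{what exactly does it cost to omit the stabilization, and how does this cost
depend on $\alpha$, $\beta$ and $d$?}

For $H^1$ problems, hierarchical bases give $O(L^2)$ in the plane \cite{Yserentant,BDY}, but
exponential growth in three dimensions \cite{Ong}. Cai, Goldstein and Pasciak \cite{CGP}
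obtained an $O(L^2)$ hierarchical method for planar Raviart--Thomas spaces. Wohlmuth, Toselli and
Widlund \cite{WTW} proved a logarithmic bound for the Raviart--Thomas interpolant in three
dimensions. Oswald \cite{Oswald} found a growth of order $L^2$ for piecewise constant multilevel
splittings of $H^{-1/2}$, the space of normal traces. These works make an upper bound of
quadratic order plausible. They concern orders of growth, and we know of no earlier determination
of the leading constant for a hierarchical basis method.

In this paper the leading term is determined. Suppose that $\alpha$ and $\beta$ are constant on
each coarsest cube, with arbitrary jumps, and that the pivot blocks are inverted exactly. Let $m$
be the largest number of levels, over the coarsest cubes, whose mesh size is at most
$\sqrt{\beta/\alpha}$; see \eqref{eq:m}. Theorem~\ref{thm:main} shows that, as $m\to\infty$,
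\[
\varkappa(M_{\mul}^{-1}A)\sim\frac{2\mu\ln2}{\pi^3}\,m^2,\qquad
\lambda_{\min}(M_{\add}^{-1}A)\sim\frac{\pi^3}{4\ln2}\,m^{-2},\qquad
1\le\lambda_{\max}(M_{\add}^{-1}A)\le C(d).
\]
Here $M_{\mul}$ and $M_{\add}$ are the multiplicative and additive $V$-cycles, and
$\mu\approx0.627$ is the explicit integral \eqref{eq:mu}. The two leading constants do not depend
on $d$. The reason is that the leading term comes from logarithmic vortices around mesh faces of
codimension two, and these are planar objects.

Two further results concern stabilization. In the same setting, a quadratic polynomial on every
$k$th level suffices for a uniform bound, however large $k$ is (Theorem~\ref{thm:sparse}). For
any hierarchy with exact pivot solves, the additive method can be stabilized by a polynomial of
degree $\nu$ as soon as $\nu^2(1-\gamma^2)>1$ (Proposition~\ref{prop:add}). This weakens the
customary condition $\nu^2>(1+\gamma)/(1-\gamma)$, see \cite{Axelsson,Tomar}, which the additive
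$W$-cycles of \cite{Tomar} violate although they were observed to be optimal.

Section~\ref{sec:fe} fixes the discretization. Section~\ref{sec:amli} describes the method and
proves the main theorem. Stabilization is treated in Section~\ref{sec:alg}, and
Section~\ref{sec:concl} relates the results to the published experiments.

\section{Finite element discretization}\label{sec:fe}

Let $\mT_0$ be a finite set of cubes of side $h_0$ from a Cartesian grid, and let $\Omega$ be the
interior of their union. Uniform refinement gives meshes $\mT_\ell$ of size
$h_\ell=2^{-\ell}h_0$, $0\le\ell\le L$, with $L\ge1$. The space $R_\ell$ consists of the fields
with continuous normal component whose $i$th component is, on each cube of $\mT_\ell$, an affine
function of $x_i$ alone. The boundary conditions are natural, and $A$ is the operator of $\mA$
on $R_L$.

We write $\Vert\cdot\Vert$ for the $L^2$ norm and $\en{\cdot}$ for the energy norm. An additional
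subscript restricts the domain of integration. The letter $C$ denotes constants that depend
on $d$ only.

The interpolant $I_\ell g\in R_\ell$ has the same flux as $g$ through every face of $\mT_\ell$.
Its divergence is the piecewise constant $L^2$ projection of $\dvg g$. The one-dimensional trace
inequality gives
\begin{equation}\label{eq:interp}
\Vert I_\ell g\Vert^2\le C\sum_{i}\bigl(\Vert g_i\Vert^2+h_\ell^2\Vert\partial_ig_i\Vert^2\bigr).
\end{equation}

The coefficients are positive constants on each $K\in\mT_0$. We put
\begin{equation}\label{eq:m}
\delta=\delta_K=(\beta/\alpha)^{1/2}\big|_K,\qquad
m=\max_{K\in\mT_0}\#\{\ell:\ 0\le\ell<L,\ h_\ell\le\delta_K\}.
\end{equation}
In particular, $m=L$ if $\beta\ge\alpha h_0^2$ on at least one coarsest cube.

\section{Algebraic multilevel iteration}\label{sec:amli}

\subsection{The AMLI procedure}

Let $V_0\subset\dots\subset V_L$ be nested spaces with projections $\Pi_\ell:V_L\to V_\ell$ such
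that $\Pi_\ell\Pi_k=\Pi_\ell$ for $\ell\le k$. Put $W_\ell=(\Pi_\ell-\Pi_{\ell-1})V_L$, and let
$P_\ell$ be the $\mA$-orthogonal projection onto $W_\ell$. We identify a symmetric operator with
its quadratic form. For $u=w+v$, $w\in W_\ell$, $v\in V_{\ell-1}$, the multiplicative and the
additive preconditioner with exact pivot blocks are, respectively,
\begin{equation}\label{eq:rec}
M_\ell(u)=\en{w+P_\ell v}^2+S_{\ell-1}(v),\qquad M_\ell(u)=\en{w}^2+S_{\ell-1}(v).
\end{equation}
Here $S_0=A_0$ and $S_\ell^{-1}=q_\ell(M_\ell^{-1}A_\ell)M_\ell^{-1}$, where $A_\ell$ is the
operator of $\mA$ on $V_\ell$. The stabilization polynomial is $xq_\ell(x)$, and its degree is
denoted by $\nu$. In the multiplicative case
\begin{equation}\label{eq:defect}
(M_\ell-A_\ell)(u)=\en{P_\ell v}^2+(S_{\ell-1}-A_{\ell-1})(v).
\end{equation}

The $V$-cycle is the choice $q_\ell\equiv1$. Unfolding the recursion, as in
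\cite{Vassilevski92,Vassilevski08}, gives
\begin{equation}\label{eq:V}
\begin{aligned}
M_{\mul}(u)&=\en{u}^2+\sum_{\ell=0}^{L-1}\en{T^{\mul}_\ell u}^2,
&T^{\mul}_\ell&=P_{\ell+1}\Pi_\ell,\\
M_{\add}(u)&=\en{\Pi_0u}^2+\sum_{\ell=0}^{L-1}\en{T^{\add}_\ell u}^2,
\qquad&T^{\add}_\ell&=\Pi_{\ell+1}-\Pi_\ell.
\end{aligned}
\end{equation}
Both forms agree with $A$ on $W_L$. Since $M_{\mul}\ge A$, it follows that
$\varkappa(M_{\mul}^{-1}A)=\sup_u M_{\mul}(u)/\en{u}^2$.

\subsection{Hierarchical splitting}

For $u\in R_L$, let $\Pi_\ell u$ be the field of least energy in $R_L$ whose normal component
equals that of $I_\ell u$ on all faces of $\mT_\ell$. Put $V_\ell=\Pi_\ell R_L$. The minimization
decouples over the cubes of $\mT_\ell$, and
\[
\Pi_\ell I_\ell=\Pi_\ell,\qquad I_\ell\Pi_\ell=I_\ell,\qquad \en{\Pi_\ell u}\le\en{I_\ell u}.
\]
Coarse spaces of this kind are familiar from mixed multiscale methods \cite{CH}.

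This is the first-reduce hierarchy of \cite{Tomar}. There, the unknowns inside each macro-element
are eliminated exactly, and the remaining ones are split into differences and aggregates on each
coarse face. The aggregates span $V_{\ell-1}$. The interior unknowns and the differences span
$W_\ell$, which consists of the fields in $V_\ell$ with zero flux through each face of
$\mT_{\ell-1}$. After the elimination the interior unknowns are $\mA$-orthogonal to all others.
Hence \eqref{eq:rec} are the two preconditioners of \cite{Tomar} when the block of differences is
inverted exactly.

\subsection{Local analysis}

We first describe the coarse functions, and then estimate the angles between the levels.

\begin{lemma}\label{lem:local}
Let $G\in\mT_\ell$ and $v\in V_\ell$. On $G$ one has $v_i=f_i(x_i)$, where $f_i$ is continuous and
piecewise linear on the finest one-dimensional mesh, and
\begin{equation}\label{eq:1d}
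\int(\alpha f_i\varphi+\beta f_i'\varphi')\,dx_i=0
\end{equation}
for all such functions $\varphi$ that vanish at both end points. Moreover,
\begin{align}
\eg{\Pi_\ell y-y}{G}&\le\frac{h_\ell}{\pi\delta}\,\eg{y}{G}\qquad(y\in R_\ell),\label{eq:near}\\
\alpha\min(h_\ell,\delta)\,h_\ell^{d-1}\sum_i\max f_i^2&\le C\eg{v}{G}^2.\label{eq:trace}
\end{align}
If $w\in R_L$ has zero flux through each face of $G$, and $F_i$ is the union of the two faces
normal to $e_i$, then
\begin{equation}\label{eq:green}
\mA_G(v,w)=\beta\sum_i\sum_{j\ne i}\int_{F_i}f_j'(x_j)\,w\cdot n .
\end{equation}
\end{lemma}

\begin{proof}
Define $f_i$ by \eqref{eq:1d} and the two normal values of $v$, and put
$\tilde v=(f_i(x_i))_i$. For $w\in R_L$, integrate $\alpha f_iw_i+\beta\dvg\tilde v\,\partial_iw_i$
along a line parallel to $e_i$. By \eqref{eq:1d}, the terms containing $f_i$ give a linear
combination of the two end values of $w_i$, with coefficients independent of the line. The other
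terms give $\beta\sum_{j\ne i}f_j'(x_j)$ times the difference of these end values. Hence
$\tilde v$ is $\mA_G$-orthogonal to all $w$ with $w\cdot n=0$ on $\partial G$, so that
$\tilde v=v$. The same computation proves \eqref{eq:green}.

The field $b=\Pi_\ell y-y$ has components $b_i(x_i)$ that vanish at the end points. The functions
$b_i'$ have mean zero and are mutually orthogonal on $G$, so
$\Vert b\Vert_G\le(h_\ell/\pi)\Vert\dvg b\Vert_G$. Since $\mA_G(y+b,b)=0$ and $\dvg y$ is
constant, $\eg{b}{G}^2=-\alpha(y,b)_G$. This gives \eqref{eq:near}.

Let $D_i$ be $f_i'$ minus its mean. By orthogonality,
$\eg{v}{G}^2\ge\alpha h_\ell^{d-1}\sum_i\int(f_i^2+\delta^2D_i^2)\,dx_i$. In one-dimensional
norms, $f_i$ differs from its affine interpolant by at most $h_\ell\Vert D_i\Vert$. The inverse
inequality for this interpolant yields
$\Vert f_i'\Vert\le C(h_\ell^{-1}\Vert f_i\Vert+\Vert D_i\Vert)$. Now \eqref{eq:trace} follows
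from $t\max f_i^2\le C(\Vert f_i\Vert^2+t^2\Vert f_i'\Vert^2)$ with $t=\min(h_\ell,\delta)$.
\end{proof}

\begin{lemma}\label{lem:cbs}
There is $C_1=C_1(d)\ge1$ such that, for $k<\ell$, $v\in V_k$, $w\in W_\ell$ and $K\in\mT_0$,
\[
|\mA_K(v,w)|\le C_1\,2^{-(\ell-k)/2}\min(1,\delta/h_\ell)\,\eg{v}{K}\eg{w}{K}.
\]
\end{lemma}

\begin{proof}
It suffices to prove this on each $G\in\mT_k$, where we use \eqref{eq:green}. Let $E_\ell$ denote
averaging over intervals of level $\ell$. The function $w\cdot n$ is constant on the faces of
$\mT_\ell$ and has mean zero on those of $\mT_{\ell-1}$. So $f_j'$ may be replaced by
$g_j=(E_\ell-E_{\ell-1})f_j'$. By \eqref{eq:trace} on the cubes of $\mT_\ell$,
\begin{equation}\label{eq:wn}
\alpha\min(h_\ell,\delta)\Vert w\cdot n\Vert_{\partial G}^2\le C\eg{w}{G}^2 .
\end{equation}

Let $h_\ell\le\delta$. On an interval $J$ of level $\ell-1$, with hat function $\varphi$ of height
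one, \eqref{eq:1d} gives $2|g_j|=|\int_Jf_j'\varphi'|=\delta^{-2}|\int_Jf_j\varphi|$. Hence
$\Vert g_j\Vert_J\le\delta^{-2}h_\ell\Vert f_j\Vert_J$, and
\[
\beta^2\Vert g_j\Vert_{F_i}^2\le C\alpha\,h_\ell^2h_k^{-1}\eg{v}{G}^2 .
\]

Let $h_\ell>\delta$. We have
$\int g_j^2\,dx_j\le\int(E_\ell f_j')^2dx_j\le4h_\ell^{-1}\sum_J\max_Jf_j^2$, where $J$ now runs
over the intervals of level $\ell$. Apply \eqref{eq:trace} to $v\in V_\ell$ on all cubes of
$\mT_\ell$ in $G$, and sum. This gives
$\alpha\delta h_k^{d-1}\sum_J\max_Jf_j^2\le C\eg{v}{G}^2$, and thus
\[
\beta^2\Vert g_j\Vert_{F_i}^2\le C\alpha\,\delta^3(h_kh_\ell)^{-1}\eg{v}{G}^2 .
\]
In both cases the assertion follows from \eqref{eq:wn} and the Cauchy--Schwarz inequality.
\end{proof}

The leading constants come from a planar computation. For $\theta\in\R^2$ let
$X=\cos^2(\theta_1/2)$, $Y=\cos^2(\theta_2/2)$, $\sigma=X+Y$ and $\tau=XY$. Define
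\begin{equation}\label{eq:mu}
D(\theta)=\frac32\,\frac{16\sigma-\sigma^2-44\tau+16\tau^2}{16-\sigma-5\tau},\qquad
\mu=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}D(\theta)\,d\theta .
\end{equation}
Quadrature gives $\mu\approx0.627$. We write $\mu_{\mul}=\mu$ and $\mu_{\add}=2$.

On a square two-dimensional torus with nested meshes of squares, let $\mN_\ell$ be the set of
vertices of level $\ell$, and let $\phi_z^\ell$, $z\in\mN_\ell$, be the bilinear hat functions.
Let $\mY_\ell$ be the space of continuous piecewise bilinear functions of level $\ell+1$ that
vanish on $\mN_\ell$.

\begin{lemma}\label{lem:plane}
Let $1\le s\le\ell$ and $f:\mN_{\ell-s}\to\R$. Put $\psi=\sum_zf(z)\phi_z^\ell$. Let
$\chi_{\mul}$ be the projection of $\psi$ onto $\mY_\ell$ in the Dirichlet inner product, and let
$\chi_{\add}=\sum_zf(z)(\phi_z^{\ell+1}-\phi_z^\ell)\in\mY_\ell$. Then, for $*\in\{\mul,\add\}$,
\[
\Bigl|\,\Vert\nabla\chi_*\Vert^2-\mu_*\sum_zf(z)^2\Bigr|\le C2^{-s}\sum_zf(z)^2 .
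\]
\end{lemma}

\begin{proof}
The bilinear stiffness stencil has $8/3$ at the center and $-1/3$ at the eight neighbors. Hence
$(\nabla\phi_z^\ell,\nabla\phi_z^{\ell+1})=5/3$ and
$\Vert\nabla(\phi_z^{\ell+1}-\phi_z^\ell)\Vert^2=2$. The supports for different $z\in\mN_{\ell-s}$
do not overlap, which settles the additive case.

The symbol of the stencil is
$a(\theta)=\frac13(8-2\cos\theta_1-2\cos\theta_2-4\cos\theta_1\cos\theta_2)
=\frac13(8+4\sigma-16\tau)$.
The function $\psi-\chi_{\mul}$ has the least Dirichlet integral among the bilinear functions of
level $\ell+1$ that agree with $\psi$ on $\mN_\ell$. A Fourier coefficient on $\mN_\ell$ is the
sum of four aliased coefficients on $\mN_{\ell+1}$. Minimizing over these shows that this least
value has the symbol
\[
4\Bigl(\sum_{\kappa\in\{0,1\}^2}\frac1{a(\theta/2+\pi\kappa)}\Bigr)^{-1}
=\frac{(16-\sigma+4\tau)^2-324\tau}{6(16-\sigma-5\tau)},
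\]
with the value $0$ at $\theta=0$. Subtracting it from $a(\theta)$ gives $D(\theta)$. So
$\Vert\nabla\chi_{\mul}\Vert^2=\sum_\theta D(\theta)|\hat f(\theta)|^2$, where $\hat f$ is the
unitary discrete Fourier transform on $\mN_\ell$ of $f$, extended by zero. In particular
$D\ge0$, and $\mu>0$ because $D(0,\pi)=3/2$.

As $f$ is supported on $\mN_{\ell-s}$, its transform is invariant under shifts by
$2\pi2^{-s}\Z^2$. We may therefore replace $D$ by its average over these shifts. Since $D$ is
smooth, this average is $\mu+O(2^{-s})$.
\end{proof}

\subsection{Multilevel analysis}

Put $C_0=8C_1$ and
\[
c_0=\frac{2\ln2}{\pi^3}.
\]
The next three lemmas concern the following model case. The domain is the torus $\T^d$,
$\T=\R/2\Z$. The mesh sizes are $h_\ell=2^{-\ell}$, the finest level is $n\ge1$, and $\alpha=1$,
$\beta=\delta^2$ with $\delta\ge1/C_0$.

For a pair $i<j$, write a point as $(z,y)$, where $z=(x_i,x_j)$ and $y$ collects the other
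coordinates. For $d=2$ the variable $y$ is absent. Let $\nabla_{ij}$ be the gradient in $z$, and
put $\curl_{ij}\psi=\partial_j\psi\,e_i-\partial_i\psi\,e_j$. Let $\mH$ be the Hilbert space of
families $f=(f^{ij})_{i<j}$ of functions on $\mN_n\times\T^{d-2}$, with
\[
|f|^2=\sum_{i<j}\sum_{z\in\mN_n}\int f^{ij}(z,y)^2\,dy .
\]
The orthogonal projection $Q_\ell$ sets $f^{ij}(z,\cdot)$ to zero for $z\notin\mN_\ell$, and
averages it over the cells of level $\ell$ in $y$ otherwise. We put $Q_\ell=0$ for $\ell<0$. The
ranges increase with $\ell$. The \emph{vortex field} of level $\ell$ with strength $f$ is
\[
\Theta_\ell f=\sum_{i<j}\curl_{ij}\sum_{z\in\mN_\ell}(Q_\ell f)^{ij}(z,y)\,\phi_z^\ell\in R_\ell .
\]
It is divergence-free, and $\en{\Theta_\ell f}\le C|Q_\ell f|$. If $f^{ij}$ is the restriction of
a smooth function $\psi^{ij}$, a comparison of fluxes shows that
\begin{equation}\label{eq:commute}
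I_\ell\sum_{i<j}\curl_{ij}\psi^{ij}=\Theta_\ell f .
\end{equation}

The first lemma says that the unbounded part of the interpolant is a vortex field.

\begin{lemma}\label{lem:dec}
For $u\in R_n$ there are $p_1,\dots,p_n\in\mH$ and numbers $b_r\ge0$, with
$\sum_rb_r^2\le\Vert u\Vert^2$, such that
\begin{align}
|Q_kp_r|^2&\le\Bigl(\frac{\ln2}{2\pi}+C2^{k-r}\Bigr)b_r^2&&(0\le k\le r),\label{eq:sample}\\
\Bigl\Vert I_\ell u-\Theta_\ell\sum_{r=\ell+1}^np_r\Bigr\Vert_{\mA}&\le C\en{u}
&&(0\le\ell\le n).\label{eq:dec}
\end{align}
\end{lemma}

\begin{proof}
Put $\psi^{ij}=\Delta^{-1}(\partial_ju_i-\partial_iu_j)$. Then
$u=u^0+\sum_{i<j}\curl_{ij}\psi^{ij}$, where $u^0$ is the mean of $u$ plus
$\nabla\Delta^{-1}\dvg u$. We have $\Vert u^0\Vert\le\Vert u\Vert$ and
$\Vert\nabla u^0\Vert=\Vert\dvg u\Vert$. For each frequency $\xi\in\pi\Z^d$, Lagrange's identity
gives
\begin{equation}\label{eq:lagr}
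\sum_{i<j}|\xi|^2|\hat\psi^{ij}(\xi)|^2\le|\hat u(\xi)|^2 .
\end{equation}
For $r\ge1$, let $\psi_r^{ij}$ be the part of $\psi^{ij}$ with $2^{r-1}<|(\xi_i,\xi_j)|\le2^r$.
The omitted frequencies have $\xi_i=\xi_j=0$ and do not contribute to $\curl_{ij}$. Let $p_r$ be
the family of restrictions of the $\psi_r^{ij}$ to $\mN_n\times\T^{d-2}$, and put
$b_r^2=\sum_{i<j}\Vert\nabla_{ij}\psi_r^{ij}\Vert^2$. By \eqref{eq:lagr},
$\sum_{r\ge1}b_r^2\le\Vert u\Vert^2$.

Fix $y$, and let $\psi=\psi_r^{ij}(\cdot,y)$. On $\mN_k$, two planar frequencies are identified if
they lie in the same coset $\Lambda$ of $2\pi2^k\Z^2$. By Parseval's identity and the
Cauchy--Schwarz inequality,
\[
\sum_{z\in\mN_k}\psi(z)^2\le\Vert\nabla\psi\Vert_{\T^2}^2\,
\max_\Lambda\ 4^k\!\!\sum_{\zeta\in\Lambda,\ 2^{r-1}<|\zeta|\le2^r}\!\!|\zeta|^{-2}.
\]
The last expression is a Riemann sum for $(2\pi)^{-2}\int|\zeta|^{-2}d\zeta=\ln2/(2\pi)$ over the
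annulus, with error $O(2^{k-r})$. Integration in $y$ proves \eqref{eq:sample}. This holds for
$r>n$ as well, if $k\le n$.

Since $u$ is piecewise polynomial, $\Vert u(\cdot+te_i)-u\Vert^2\le C2^nt\Vert u\Vert^2$ for
$0<t\le2^{-n}$. Averaging over $0<t<2^{-r}$ shows that the frequencies with $|\xi_i|\ge2^{r-2}$
carry at most $C2^{n-r}\Vert u\Vert^2$ of the squared norm. By \eqref{eq:lagr},
$b_r\le C2^{(n-r)/2}\Vert u\Vert$ for $r>n$.

To prove \eqref{eq:dec}, replace $u$ by a Fej\'er mean. The bounds above persist, since the
Fourier coefficients do not grow in modulus, and all sums become finite. By \eqref{eq:commute},
the field to be estimated is
\[
I_\ell u^0+I_\ell\sum_{i<j}\curl_{ij}\sum_{r\le\ell}\psi_r^{ij}+\sum_{r>n}\Theta_\ell p_r .
\]
The first term has energy norm at most $C\en{u}$, by \eqref{eq:interp} and $h_\ell\le C_0\delta$.
The second is divergence-free, and is bounded by $C\Vert u\Vert$ because of \eqref{eq:interp} and
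Bernstein's inequality in $x_i$ and $x_j$. The third is bounded by
$C\sum_{r>n}b_r\le C\Vert u\Vert$. Finally, $u_i$ is bounded, and is continuous at almost every
point of a face normal to $e_i$. So the face fluxes of the Fej\'er means converge to those of $u$.
The $p_r$ converge too, and \eqref{eq:dec} follows.
\end{proof}

The next lemma shows that vortices which are already present on a much coarser mesh behave as in
the plane.

\begin{lemma}\label{lem:vortex}
Let $1\le s\le\ell<n$, $\varepsilon=2^{-s/2}$ and $f=Q_{\ell-s}f\in\mH$. Then
\[
\en{P_{\ell+1}\Pi_\ell\Theta_\ell f}\le(\sqrt\mu+C\varepsilon)|f|,\qquad
\en{\Pi_{\ell+1}\Theta_{\ell+1}f-\Pi_\ell\Theta_\ell f}\le(\sqrt2+C\varepsilon)|f|.
\]
\end{lemma}

\begin{proof}
We have $h_\ell/\delta\le C_0\varepsilon^2$. Both left sides are at most $C|f|$, so we may assume
that $h_\ell\le\delta$. For each $i<j$ and each $y$, form $\psi^{ij}$ and $\chi^{ij}=\chi_*^{ij}$
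from $f^{ij}(\cdot,y)$ as in Lemma~\ref{lem:plane}. Put $g=\sum_{i<j}\curl_{ij}\chi^{ij}$.

\emph{Step 1: the norm of $g$.} Two different terms of $g$ have a common nonzero component only if
their index pairs share an index, say $\{i,j\}$ and $\{i,k\}$. Up to sign, these components are
$\partial_j\chi^{ij}$ and $\partial_k\chi^{ik}$. On a cube $G\in\mT_{\ell-s}$, the first depends
only on $(x_i,x_j)$ and the second only on $(x_i,x_k)$. Their inner product on $G$ is thus
unchanged if they are averaged in $x_j$ and $x_k$, respectively.

The average of $\partial_j\chi^{ij}$ is $h_{\ell-s}^{-1}$ times the difference of the values of
$\chi^{ij}$ on two opposite sides of a square. As $\chi^{ij}\in\mY_\ell$ vanishes at the vertices
of level $\ell$, scaling shows that $\int(\chi^{ij})^2$ along these sides is at most $Ch_\ell$
times the Dirichlet integral over the square. So the average has $L^2(G)$ norm at most
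$C\varepsilon\Vert\nabla_{ij}\chi^{ij}\Vert_G$. The cross terms therefore total at most
$C\varepsilon^2|f|^2$, and Lemma~\ref{lem:plane} yields
\[
\Vert g\Vert\le(\sqrt{\mu_*}+C\varepsilon)|f| .
\]
In the additive case $g=\Theta_{\ell+1}f-\Theta_\ell f$, and \eqref{eq:near} completes the proof.

\emph{Step 2: the multiplicative case.} Let $w\in W_{\ell+1}$ and $\tilde w=I_{\ell+1}w$. Then
$w=\Pi_{\ell+1}\tilde w$, and \eqref{eq:near} gives $\en{w-\tilde w}\le C\varepsilon\en{w}$. Using
\eqref{eq:near} once more, and $\dvg\Theta_\ell f=0$, we obtain
\[
\mA(\Pi_\ell\Theta_\ell f,w)\le(\Theta_\ell f,\tilde w)+C\varepsilon|f|\en{w}.
\]
In view of Step 1, it remains to show that
\begin{equation}\label{eq:orth}
\bigl|(\curl_{ij}(\psi^{ij}-\chi^{ij}),\tilde w)\bigr|\le C\varepsilon|f|\en{\tilde w}
\qquad(i<j).
\end{equation}

Fix a cell $B$ of level $\ell-s$ in $y$, and let $U=\T^2\times B$. On $U$, the functions
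$\psi^{ij}$ and $\chi^{ij}$ do not depend on $y$. We may thus replace $(\tilde w_i,\tilde w_j)$ by
its mean $\bar w$ over $B$. This is a planar field of level $\ell+1$ with zero flux through every
edge of level $\ell$. Its planar divergence is the mean of $\dvg\tilde w$ over $B$, minus
$|B|^{-1}\int_{\partial B}\tilde w\cdot n$. The discrete trace inequality gives
\[
\Vert\dvg\bar w\Vert_U\le\Vert\dvg\tilde w\Vert_U+C(h_{\ell-s}h_\ell)^{-1/2}\Vert\tilde w\Vert_U
\le C\varepsilon h_\ell^{-1}\eg{\tilde w}{U}.
\]
Moreover, $\dvg\bar w$ has mean zero on each square of level $\ell$. Hence there is a planar field
$w'$ of level $\ell+1$, with zero normal component on all edges of level $\ell$, such that
$\dvg w'=\dvg\bar w$ and $\Vert w'\Vert_U\le Ch_\ell\Vert\dvg\bar w\Vert_U$.

The field $\bar w-w'$ is divergence-free and has zero flux through all edges of level $\ell$. It
is therefore the curl of an element of $\mY_\ell$, and is orthogonal to
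$\curl_{ij}(\psi^{ij}-\chi^{ij})$. What remains of the inner product over $U$ is at most
$C\varepsilon\Vert\nabla_{ij}\psi^{ij}\Vert_U\eg{\tilde w}{U}$. Summation over $B$ proves
\eqref{eq:orth}.
\end{proof}

\begin{lemma}\label{lem:torus}
For $u\in R_n$, $0\le\ell\le n$ and $*\in\{\mul,\add\}$,
\begin{align}
\en{\Pi_\ell u}^2&\le C(1+n-\ell)\en{u}^2,\label{eq:logT}\\
\Bigl(\sum_{\ell=0}^{n-1}\en{T_\ell^*u}^2\Bigr)^{1/2}
&\le\Bigl(\sqrt{c_0\mu_*}\;n+C\sqrt{n\ln(n+1)}\Bigr)\en{u}.\label{eq:sumT}
\end{align}
\end{lemma}

\begin{proof}
Let $\en{u}=1$. Lemma~\ref{lem:dec} gives $\en{I_\ell u}\le C+C\sum_{r=\ell+1}^nb_r$, which implies
\eqref{eq:logT}. For \eqref{eq:sumT}, let $s=\lceil\log_2(n+1)\rceil$ and
\[
f_\ell=Q_{\ell-s}\sum_{r=\ell+1}^np_r=Q_{\ell-s}\sum_{r=\ell+1}^nQ_{r-s}p_r .
\]
The triangular $n\times n$ matrix of ones has spectral norm
$\bigl(2\sin\frac{\pi}{4n+2}\bigr)^{-1}\le2n/\pi+C$. Together with \eqref{eq:sample} this yields
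\begin{equation}\label{eq:fl}
\sum_{\ell=0}^{n-1}|f_\ell|^2
\le\Bigl(\frac{2n}{\pi}+C\Bigr)^2\Bigl(\frac{\ln2}{2\pi}+\frac Cn\Bigr)\le c_0n^2+Cn .
\end{equation}

The rest of the vortex strength is of lower order. For $a\in\{0,1\}$, the ranges of the $Q_\ell$
being nested, a telescoping sum gives
\[
\sum_{\ell<r}|(Q_{\ell+a}-Q_{\ell-s})p_r|^2
=\sum_{\ell<r}\bigl(|Q_{\ell+a}p_r|^2-|Q_{\ell-s}p_r|^2\bigr)\le(s+1)|Q_rp_r|^2\le Csb_r^2 .
\]
By the Cauchy--Schwarz inequality in $r$, it follows that
$\sum_\ell|Q_{\ell+a}\sum_{r>\ell}p_r-f_\ell|^2\le Cns$. We combine this with \eqref{eq:dec}. For
$a=1$ there is an extra term $\Theta_{\ell+1}p_{\ell+1}$, whose norm is at most $Cb_{\ell+1}$.
The result is
\[
\sum_{\ell=0}^{n-1}\en{I_{\ell+a}u-\Theta_{\ell+a}f_\ell}^2\le Cns\qquad(a=0,1).
\]

Now $\Pi_ku=\Pi_kI_ku$, the map $\Pi_k$ is a contraction on $R_k$, and $f_\ell=0$ for $\ell<s$.
By Lemma~\ref{lem:vortex} and the triangle inequality, the left side of \eqref{eq:sumT} is at most
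\[
(\sqrt{\mu_*}+Cn^{-1/2})\Bigl(\sum_\ell|f_\ell|^2\Bigr)^{1/2}+C\sqrt{ns}.
\]
The assertion follows from \eqref{eq:fl}.
\end{proof}

We now return to the domain $\Omega$ and prove the main result.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:fe}, let $M_{\mul}$ and $M_{\add}$ be the first-reduce
$V$-cycles with exact pivot blocks. Let $m$ and $\mu$ be given by \eqref{eq:m} and \eqref{eq:mu},
and put $E(m)=(1+m)^{3/2}\ln^{1/2}(2+m)$. There are constants $C$ and $C_2$, depending only on
$d$, such that
\begin{gather*}
\Bigl|\varkappa(M_{\mul}^{-1}A)-\frac{2\mu\ln2}{\pi^3}\,m^2\Bigr|\le CE(m),\\
\Bigl|\frac1{\lambda_{\min}(M_{\add}^{-1}A)}-\frac{4\ln2}{\pi^3}\,m^2\Bigr|\le CE(m),\qquad
1\le\lambda_{\max}(M_{\add}^{-1}A)\le C_2 .
\end{gather*}
Moreover,
\begin{equation}\label{eq:log}
\en{\Pi_\ell u}^2\le C(1+L-\ell)\en{u}^2\qquad(u\in R_L).
\end{equation}
\end{theorem}

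\begin{proof}
Lemma~\ref{lem:cbs} and the summability of $2^{-|\ell-k|/2}$ give $\en{u}^2\le C_2M_{\add}(u)$.
Since $M_{\add}=A$ on $W_L$, the bounds for $\lambda_{\max}$ follow. The other two estimates
amount to showing that $\sup_uM_*(u)/\en{u}^2=c_0\mu_*m^2+O(E(m))$.

\emph{Upper bound.} The operators $\Pi_\ell$ act cube by cube. Also,
$\en{P_\ell v}^2=\sup_{w\in W_\ell}(2\mA(v,w)-\en{w}^2)$ can only grow if the domain is cut along
faces of $\mT_{\ell-1}$ and the continuity of $w\cdot n$ is dropped there. We may thus assume that
$\Omega$ is a single cube $K\in\mT_0$.

Let $\ell_0$ be the first level with $h_{\ell_0}\le C_0\delta$, and let $\ell_0=L$ if there is none.
Then $n=L-\ell_0\le m+C$. Suppose that $n\ge1$. To treat the levels $\ell\ge\ell_0$, cut $K$ into
the cubes of $\mT_{\ell_0}$, and scale each of them to $[0,1]^d$ with $\alpha=1$. Extend fields to
$\T^d$ so that the $i$th component is even in $x_i$ and odd in the other variables. This extension
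multiplies the energy by $2^d$, commutes with the projections $\Pi_\ell$, and maps each $W_\ell$
into the corresponding space on the torus. Lemma~\ref{lem:torus} therefore gives \eqref{eq:log}
for $\ell\ge\ell_0$, and
\[
\sum_{\ell=\ell_0}^{L-1}\en{T_\ell^*u}^2\le(c_0\mu_*m^2+CE(m))\en{u}^2 .
\]
For $n=0$ these two statements are trivial.

For $1\le\ell\le\ell_0$ we have $h_\ell>2^{\ell_0-\ell-1}C_0\delta$. By Lemma~\ref{lem:cbs}, the
cosines $\gamma_\ell$ of the angles between $V_{\ell-1}$ and $W_\ell$ satisfy
$\sum_{\ell\le\ell_0}\gamma_\ell\le4C_1/C_0=1/2$. Furthermore,
\[
\en{\Pi_\ell u}^2\ge(1-\gamma_\ell)\bigl(\en{\Pi_{\ell-1}u}^2+\en{T^{\add}_{\ell-1}u}^2\bigr),
\qquad\en{T^{\mul}_{\ell-1}u}\le\gamma_\ell\en{\Pi_{\ell-1}u}.
\]
Iterating, we find that each of
\[
\max_{\ell\le\ell_0}\en{\Pi_\ell u}^2,\qquad
\en{\Pi_0u}^2+\sum_{\ell<\ell_0}\en{T_\ell^{\add}u}^2,\qquad
\sum_{\ell<\ell_0}\en{T_\ell^{\mul}u}^2
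\]
is at most $2\en{\Pi_{\ell_0}u}^2\le C(1+n)\en{u}^2$. With \eqref{eq:V}, this proves the upper
bound and the rest of \eqref{eq:log}.

\emph{Lower bound.} We may assume that $m$ is large. Choose $K$ attaining the maximum in
\eqref{eq:m}, and a cube $G\in\mT_{L-m}$ in $K$. Scale so that $G=[-1,1]^d$ and $\alpha=1$ on $K$;
then $\delta\ge2$. Put $n=m-1$, and renumber the levels so that level $j=0,\dots,n$ has mesh size
$2^{-j}$.

With $\rho=|(x_1,x_2)|$, let $\psi=\omega(\log_2(1/\rho))$, where
\[
\omega(t)=0\quad(t\le0),\qquad\omega(t)=1-\cos\frac{\pi t}{2n}\quad(0\le t\le n),\qquad
\omega(t)=1\quad(t\ge n).
\]
Let $\psi_j$ be the bilinear nodal interpolant of $\psi$ on level $j$. Define
$u=\curl_{12}\psi_n$ in $G$ and $u=0$ elsewhere. This is a divergence-free field in the finest
space, and $I_ju=\curl_{12}\psi_j$ in $G$. All squared norms below carry the same factor
$2^{d-2}$, which we omit.

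We have
\[
\Vert\nabla\psi\Vert^2=\frac{2\pi}{\ln2}\int_0^n\omega'(t)^2dt=\frac1{2c_0n}.
\]
Also $|\nabla\psi|\le C/(n\max(\rho,2^{-n}))$, and $|\nabla^2\psi|\le C/(n\rho^2)$ for
$\rho>2^{-n}$. Use the first bound on the few cells near the origin, and the standard
interpolation estimate on the others. This gives $\Vert\nabla(\psi-\psi_n)\Vert\le C/n$, so that
\begin{equation}\label{eq:normu}
\en{u}\le(2c_0n)^{-1/2}+C/n .
\end{equation}

Put $a_j=\cos(\pi j/2n)$. Then $\psi_j=a_j\phi_0^j+\zeta_j$, where $\zeta_j$ interpolates
$\min(\psi,\omega(j))$. The gradient of this last function is at most $C/(n\max(\rho,2^{-j}))$.
Hence $\Vert\nabla\zeta_j\Vert^2\le C/n$. We claim that
\begin{equation}\label{eq:lowj}
\en{T_j^*u}\ge\sqrt{\mu_*}\,a_j-C(n^{-1/2}+2^{-j})\qquad(0\le j<n).
\end{equation}
In the additive case this follows from \eqref{eq:near}, from $|a_{j+1}-a_j|\le C/n$, and from
$\Vert\nabla(\phi_0^{j+1}-\phi_0^j)\Vert^2=2$.

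In the multiplicative case, let $\chi$ be the Dirichlet projection of $\phi_0^j$ onto the bilinear
functions of level $j+1$ that vanish at the vertices of level $j$ and on the boundary of
$[-1,1]^2$. Odd reflection across this boundary gives the situation of Lemma~\ref{lem:plane}, on a
torus of period $4$, with $s=j+1$ and $f=\pm1$. Indeed, the projection in that lemma commutes with
the reflections, and odd functions vanish on the lines of reflection. So
$\Vert\nabla\chi\Vert^2=\mu+O(2^{-j})$.

Extend $\curl_{12}\chi$ by zero outside $G$, and put $w=\Pi_{j+1}\curl_{12}\chi\in W_{j+1}$. Then
$\en{w}\le\Vert\nabla\chi\Vert$, and by \eqref{eq:near}
\[
\mA(\Pi_ju,w)\ge(\nabla\psi_j,\nabla\chi)-C2^{-j}\Vert\nabla\chi\Vert
\ge\bigl(a_j\Vert\nabla\chi\Vert-C(n^{-1/2}+2^{-j})\bigr)\Vert\nabla\chi\Vert .
\]
This proves \eqref{eq:lowj}.

Since $\sum_{j<n}a_j^2\ge n/2$, we conclude from \eqref{eq:V} and \eqref{eq:lowj} that
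$M_*(u)^{1/2}\ge(\mu_*n/2)^{1/2}-C$. Division by \eqref{eq:normu} gives
$M_*(u)^{1/2}/\en{u}\ge\sqrt{c_0\mu_*}\,n-C\sqrt n$, which is the lower bound.
\end{proof}

\begin{remark}
The order of growth does not require exact pivot blocks. Suppose that $\mA$ is replaced on each
$W_\ell$ by a form $\mathcal C_\ell$ with $\mA\le\mathcal C_\ell\le(1+b)\mA$. The additive form
then changes by a factor of at most $1+b$. In \eqref{eq:defect}, the term $\en{P_\ell v}^2$ is
multiplied by a number in $[(1+b)^{-1},1]$, and a term between $0$ and $b\en{w}^2$ is added. So
both condition numbers remain of exact order $(1+m)^2$, with constants depending on $d$ and $b$.
\end{remark}

\section{Algorithmic aspects}\label{sec:alg}

Stabilizing only on selected levels goes back to Vassilevski \cite{Vassilevski92}. The usual
argument treats $k$ consecutive levels as one step, and asks for a degree that grows with $k$.
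Because of \eqref{eq:log}, degree two is always enough here.

\begin{theorem}\label{thm:sparse}
Consider the first-reduce hierarchy in the setting of Section~\ref{sec:fe}, and let $k\ge1$. Use
$q_\ell=q$ on the positive levels among $L-k,L-2k,\dots$, and $q_\ell\equiv1$ on the others. Take
$q(x)=2-x$ in the multiplicative case. Take $q(x)=2(1-x/b)$ with $b=4C_2$ in the additive case.
Then $M_L$ is positive definite and $\varkappa(M_L^{-1}A)\le Ck^2$.
\end{theorem}

\begin{proof}
In the multiplicative case, let $M_\ell\ge A_\ell$ on a stabilized level. For $0<x\le1$,
\[
0\le\frac1{x(2-x)}-1\le\frac12\Bigl(\frac1x-1\Bigr).
\]
Hence $0\le S_\ell-A_\ell\le(M_\ell-A_\ell)/2$. Induction with \eqref{eq:defect} and
\eqref{eq:log} gives
\[
0\le(M_L-A)(u)\le\sum_{j=1}^L2^{-\lfloor(j-1)/k\rfloor}\en{\Pi_{L-j}u}^2\le Ck^2\en{u}^2 .
\]

In the additive case we show by induction that $M_\ell$ is positive definite and
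$A_\ell\le\frac34bM_\ell$. Let $\ell'$ be the highest stabilized level below $\ell$, or
$\ell'=0$ if there is none. Since $0<xq(x)\le b/2$ on $(0,3b/4]$, we have
$A_{\ell'}\le\frac b2S_{\ell'}$. Write $u\in V_\ell$ as $v+\sum_{\ell'<j\le\ell}w_j$, with
$v\in V_{\ell'}$ and $w_j\in W_j$. Then $M_\ell(u)=S_{\ell'}(v)+\sum_j\en{w_j}^2$, and
\[
\en{u}\le\bigl(\tfrac b2S_{\ell'}(v)\bigr)^{1/2}+\Bigl(C_2\sum_j\en{w_j}^2\Bigr)^{1/2}
\le\bigl(\tfrac b2+C_2\bigr)^{1/2}M_\ell(u)^{1/2}.
\]
This completes the induction.

On a stabilized level, the identity $1/(xq(x))=\frac12(x^{-1}+(b-x)^{-1})$ now gives
$S_\ell\le\frac12(M_\ell+A_\ell)$. Unfolding \eqref{eq:rec} and using \eqref{eq:log}, we get
\[
M_L(u)\le\sum_{j=1}^L2^{-\lfloor(j-1)/k\rfloor}
\bigl(\en{T^{\add}_{L-j}u}^2+\en{\Pi_{L-j}u}^2\bigr)\le Ck^2\en{u}^2.\qedhere
\]
\end{proof}

Level $L-j$ is visited at most $2^{j/k}$ times, and it has $O(2^{-dj})$ times as many unknowns as
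level $L$. The extra work over the $V$-cycle is thus geometrically small in $k$.

For $k=1$ the additive method can also be analyzed from the CBS constant alone. The freedom
exploited below is the scaling of the coarse block: $xq(x)$ is allowed to exceed one.

\begin{proposition}\label{prop:add}
Consider the additive method \eqref{eq:rec} for any hierarchy in which the cosine of the angle
between $V_{\ell-1}$ and $W_\ell$ is at most $\gamma$ on all levels. If $\nu^2(1-\gamma^2)>1$,
there is a polynomial $q$ of degree $\nu-1$ such that, with $q_\ell=q$ for all $\ell$, the
condition number is bounded in terms of $\gamma$ and $\nu$ only. For $\nu=2$,
\[
q(x)=\tfrac94-x\ \text{ gives }\ \varkappa\le8\ \text{ if }\ \gamma^2\le\tfrac38,\qquad
q(x)=\tfrac83-x\ \text{ gives }\ \varkappa\le15\ \text{ if }\ \gamma^2\le\tfrac12 .
\]
\end{proposition}

\begin{proof}
Let $0<a<1<b$, and suppose that $xq(x)$ maps $[a,b]$ into an interval $[t_-,t_+]$ that contains
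$1$, with $t_->0$. Suppose also that
\begin{equation}\label{eq:inv}
(1-a)(1-a/t_-)\ge\gamma^2,\qquad(b-1)(b/t_+-1)\ge\gamma^2 .
\end{equation}
If the spectrum of $S_{\ell-1}^{-1}A_{\ell-1}$ lies in $[t_-,t_+]$, as it does for $\ell=1$, then
\begin{align*}
(A_\ell-aM_\ell)(w+v)&\ge(1-a)\en{w}^2+(1-a/t_-)\en{v}^2-2\gamma\en{w}\en{v}\ge0,\\
(bM_\ell-A_\ell)(w+v)&\ge(b-1)\en{w}^2+(b/t_+-1)\en{v}^2-2\gamma\en{w}\en{v}\ge0 .
\end{align*}
By induction, the spectrum of $M_\ell^{-1}A_\ell$ lies in $[a,b]$ on all levels.

Take $a=1/b$, and let $xq(x)$ be a positive multiple of
$1-\mathsf T_\nu\bigl(\frac{a+b-2x}{b-a}\bigr)/\mathsf T_\nu\bigl(\frac{a+b}{b-a}\bigr)$, where
$\mathsf T_\nu$ is the Chebyshev polynomial. Then $t_+/t_-\sim b/(\nu^2a)$ as $b\to\infty$. Choose
the multiple so that the second condition in \eqref{eq:inv} is an equality. Then $t_+\sim b$ and
$t_-\sim\nu^2a$. The left side of the first condition tends to $1-\nu^{-2}>\gamma^2$, so a large
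$b$ will do.

For the two examples, \eqref{eq:inv} holds with
$(a,b,t_-,t_+)=(\frac14,2,\frac12,\frac{81}{64})$ and
$(\frac16,\frac52,\frac5{12},\frac{16}9)$, respectively.
\end{proof}

\begin{remark}
The Chebyshev-type polynomial used in \cite{Tomar} has the form $q(x)=2/t-x/t^2$. Taking
$b=1+\gamma$, $t_+=1$ and a small $a$ in \eqref{eq:inv} shows that it stabilizes the additive
method whenever $(1+\gamma)/2<t<2(1-\gamma^2)$. This interval is nonempty for $\gamma^2=3/8$ and
for $\gamma^2=1/2$. An optimal additive $W$-cycle therefore needs no clustering of eigenvalues,
which is the explanation suggested in \cite{Tomar}.
\end{remark}

\section{Conclusion}\label{sec:concl}

On meshes of cubes that resolve the coefficients, the first-reduce $V$-cycle has a condition
number of exact order $(1+m)^2$. With exact pivot solves, its leading constant in the
multiplicative form is explicit and independent of the dimension. So is that of the smallest
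eigenvalue in the additive form. A quadratic polynomial on every $k$th level removes the growth.

No new experiments are reported here, but the theory agrees qualitatively with those of
\cite{Tomar}. A condition number of order $m^2$ bounds the number of conjugate gradient steps by a
multiple of $m$. For $d=3$ and $\alpha=\beta=1$, the additive $V$-cycle there takes
$12,18,24,30,36,41$ steps for $L=1,\dots,6$. On the finest planar mesh with $\beta=1$, the
multiplicative $V$-cycle takes $28$ steps for $\alpha=10^{-6}$, where $m=9$, and $10$ steps for
$\alpha=10^6$, where $m=1$. These values of $m$ are too small to test the leading constants.

We have not determined the limit of the largest eigenvalue in the additive form, nor the true
order of the remainder $E(m)$. Simplicial meshes and the three-dimensional $H(\curl)$ problem are
not covered.

\end{document}
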